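# How Much Guidance Does Risk-Averse Fine-Tuning Need? Minimax Rates for Loss-Guided CVaR Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) at tail level $\tau$ is expensive to minimize because few samples reach the tail. Kim, Lee, Kim and de Veciana (2025) address this by guiding a generative model toward high losses. Their convergence bound is of order $1/(\tau\sqrt K)$ after $K$ samples for every choice of guide, and it needs exact samples and an exact normalizing constant. We give a method for convex losses whose guide follows the current model, which uses no normalizing constant, and which tolerates sampling error in total variation.

Let $\Lambda$ bound the slope of the log-weight as a function of the loss. For $G$-Lipschitz convex losses with values in $[0,B]$ on a domain of diameter $R$, where $B=GR$, and for $\tau\le1/4$, the dimension-free minimax error with exact samples is

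$$\Theta\left(\min\left\{B,\ \frac B{\sqrt K}+\frac1\Lambda\log\Big(1+\frac{\Lambda B}{\sqrt{\tau K}}\Big)\right\}\right).$$

We also determine the minimax error when the sampling error is at least $\sqrt\tau$. Finally, we remove the sampling oracle when such losses are $M$-semiconcave in a standard Gaussian latent variable. Accuracy $M\log(1/\tau)$ is then a sharp threshold. Any fixed factor above it, polynomially many loss queries in $\log(1/\tau)$, the latent dimension and the inverse relative accuracy suffice. Any fixed factor below it, and for errors at most $B/4$, the worst case needs $\tau^{-\Omega(1)}$ queries as $\tau\to0$.

## 1 Introduction

A model used in a safety-critical system is often judged by its worst outcomes. CVaR at confidence level $\beta$ formalizes this as the average of the largest $\tau=1-\beta$ fraction of losses. With ordinary samples, the optimal error for convex Lipschitz losses is of order $1/\sqrt{\tau K}$, up to logarithms (Levy et al., 2020).

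A generative model can produce difficult inputs on request. Kim et al. (2025) sample from $q(x)\propto\varphi(\ell(\theta_0;x))p(x)$, where $\theta_0$ is a pretrained model, and run importance-weighted subgradient descent. Their Theorem 1 shows how $\varphi$ affects the noise constant. However, no $\varphi$ removes the factor $1/\tau$ from that bound. The theorem also does not cover the approximation error of guided sampling, which the authors list as a limitation.

We therefore ask: *how much can guidance of a given strength reduce the cost of tail risk, and how accurate must the sampler be?* Our contributions are as follows.

- **A stronger convergence theorem.** For convex losses with an integrable gradient envelope, Theorem 1 gives a high-probability guarantee with inexact samples and no normalizer. It recovers the rate of Kim et al. With sufficiently strong guidance that follows the iterate, it replaces their constant $\mathbb E[w^*]/\tau$ by $\mathrm{CVaR}_\beta(w^*)$, where $w^*$ is their gradient envelope.
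- **Matching lower bounds.** For bounded Lipschitz convex losses, Theorem 2 and Corollary 2 show that the method is minimax optimal at every guidance strength. This holds in the worst case over dimension, for exact samplers and for sampling error at least $\sqrt\tau$.
- **A threshold with no sampling oracle.** When those losses are also semiconcave in a Gaussian input, Theorem 3 counts every loss evaluation, including those spent on sampling. It finds the accuracy at which polylogarithmic dependence on $1/\tau$ becomes possible, with the exact leading constant.

## 2 Related Work

**CVaR optimization.** The analysis of Kim et al. (2025) builds on Meng and Gower (2023) and the variational formula of Rockafellar and Uryasev (2000). Levy et al. (2020) prove that $\tilde\Theta(\tau^{-1}\varepsilon^{-2})$ unguided samples are necessary and sufficient for error $\varepsilon$. This is the endpoint $\Lambda=0$ of our rate.

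**Reweighting a finite dataset.** Curi et al. (2020) and Asness et al. (2026) maintain sampling weights over $N$ scenarios. Carmon and Hausler (2022) obtain $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ queries. Theirs is the closest mechanism to ours: they sample from entropy-smoothed weights with log-slope of order $\log N/\varepsilon$, normalized by passes over the data. We treat general distributions and every slope, without such passes.

**Adaptive importance sampling.** Bardou et al. (2009), He et al. (2021) and Aolaritei et al. (2025) adapt parametric proposals with known likelihood ratios and study asymptotic variance. Brenner and Amin (2026) retarget a learned generator during optimization. Moitra et al. (2026) study the tractability of reward tilts, and Dandapanthula and Boffi (2026) study the bias of practical guidance. We are not aware of an earlier minimax rate in terms of guidance strength.

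**Borrowed techniques.** The constant term in our weights is a defensive mixture (Hesterberg, 1995). Rotskoff et al. (2020) observe that an unknown normalizer can be absorbed into the learning rate. Our analysis adds a way to control this varying normalizer, by including it in a convex objective. Hiding random directions is a standard lower-bound device (e.g., Woodworth and Srebro, 2016). Our use of curvature in Section 5 parallels that of Sinha et al. (2018) in Wasserstein robust training.

## 3 Preliminaries and Problem Formulation

### 3.1 Guided Sampling with Bounded Strength

Given a reference model $\theta$ and a positive function $\varphi$, the guided distribution is

$$q(dx)=Z^{-1}\varphi(\ell(\theta;x))\,p(dx).$$

We say that $\varphi$ has *strength* at most $\Lambda\in[0,\infty)$ if $\log\varphi$ is $\Lambda$-Lipschitz. Training-free guidance adds the gradient of $\log\varphi(\ell)$, evaluated through a denoised input, to the score. Thus $\Lambda$ bounds the multiplier on the loss gradient.

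A sampler has *error* $\eta\in[0,1]$ if, conditionally on the past, its output law is within total variation distance $\eta$ of the requested law. The errors may otherwise be adversarial.

### 3.2 Conditional Value-at-Risk

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. For $\tau=1-\beta\in(0,1)$, define

$$F_\beta(\theta,\alpha)=\alpha+\frac1\tau\mathbb E_p(\ell(\theta;X)-\alpha)^+,\qquad C(\theta)=\min_\alpha F_\beta(\theta,\alpha).$$

Then $C(\theta)$ is the CVaR of the loss. Equivalently, it is the supremum of $\mathbb E_p[r(X)\ell(\theta;X)]$ over $0\le r\le1/\tau$ with $\mathbb E_pr=1$. Let $(\theta^*,\alpha^*)$ minimize $F_\beta$. Optimality in $\alpha$ gives $p(\ell(\theta^*;X)>\alpha^*)\le\tau$. The *excess risk* of $\theta$ is $C(\theta)-C(\theta^*)$.

**Assumption 1.** The loss is measurable and $p$-integrable. For every $x$, it is convex on $\Theta$, with a measurable subgradient satisfying $\|\nabla\ell(\theta;x)\|\le G(1+h(x))$. Here $h\ge0$ is known and $\mathbb E_ph\le H$.

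Write $B=GR$ and $s=\tau+H$. The *standard class* consists of the problems with $h=0$, $H=0$ and $0\le\ell\le B$.

A *learner* knows $\Theta$ and $\ell$ but not $p$. It makes $K$ adaptive requests, each for one guided sample with a reference model in $\Theta$ and strength at most $\Lambda$. The *minimax error* $\mathcal E$ is the infimum of all $\varepsilon$ with the following property. For every dimension, domain and loss in the standard class, some learner has excess risk at most $\varepsilon$ with probability at least $1/2$, for every $p$ and every sampler with error $\eta$.

## 4 Risk-Averse Training with Unnormalized Guided Samples

### 4.1 Algorithm

Define

$$e_\Lambda(u)=e^{\Lambda\min\{u,0\}},\qquad S(\theta,\alpha)=\mathbb E_p\,e_\Lambda(\ell(\theta;X)-\alpha).$$

Our guide grows exponentially up to the threshold $\alpha$ and is flat above it. Its normalizer equals $S$ plus a constant.

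The key observation is that $u^++\nu e_\Lambda(u)$ is convex for $0\le\nu\le1/\Lambda$, although $e_\Lambda$ is not convex for $\Lambda>0$. The kink of the CVaR hinge absorbs the kink of the guide. We can therefore descend on the risk and the normalizer together without evaluating either.

**Algorithm 1.** The inputs are a step size $\lambda>0$, a penalty $\mu>0$, a compact interval $I$ of length at most $2B$, and $(\theta_0,\alpha_0)\in\Theta\times I$. Put $J=I+[0,B]$ and

$$a(u)=\begin{cases}1,&u\ge0,\\ \min\{1,\Lambda\mu\}\,e^{\Lambda u},&u<0.\end{cases}$$

For $k=0,\dots,K-1$:

1. Request $X_k$ from $q_k\propto W_k\,p$, where
$$W_k(x)=s+h(x)+e_\Lambda(\ell(\theta_k;x)-\alpha_k).\tag{1}$$
2. Set $a_k=a(\ell(\theta_k;X_k)-\alpha_k)$ and, with $\Pi$ denoting projection, update
$$\theta_{k+1}=\Pi_\Theta\Big(\theta_k-\frac{\lambda a_k\nabla\ell(\theta_k;X_k)}{G^2W_k(X_k)}\Big),\qquad \alpha_{k+1}=\Pi_J\Big(\alpha_k-\frac{\lambda(\tau-a_k)}{W_k(X_k)}\Big).$$

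Return the average $\hat\theta$ of $\theta_0,\dots,\theta_{K-1}$ with weights proportional to $1/W_k(X_k)$.

In the standard class, (1) has strength at most $\Lambda$. The term $h$ is a fixed additional guide that handles unbounded gradients.

### 4.2 Theoretical Analysis

Fix $\delta\in(0,1)$ and write $\sigma=5B\sqrt{\log(2/\delta)/K}$. Proofs are in Appendix A.

**Theorem 1 (Convergence).** *Suppose Assumption 1 holds and the sampler has error $\eta$. If $\mu\ge10B\eta+\sigma^2/\lambda$, then with probability at least $1-\delta$,*

$$C(\hat\theta)\le\min_{\theta\in\Theta,\ \alpha\in I}\Big\{F_\beta(\theta,\alpha)+\frac\mu\tau S(\theta,\alpha)\Big\}+\frac s\tau(6\lambda+3\mu).\tag{2}$$

*More generally, $W_k$ may be any function determined by the past that lies between (1) and $c$ times (1), provided $\mu\ge c(10B\eta+\sigma^2/\lambda)$.*

The normalizer enters (2) only at the comparison point. Nothing is assumed about its size along the trajectory.

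**Remark 1 (Comparison with Kim et al.).** Their assumptions bound the gradient on $\{\|\theta\|\le\kappa\}$ by a function $w^*(x)\ge1$ of the pretrained loss. Their bound on the expected gap in $F_\beta$ is

$$\frac{D^2}{2\lambda\sqrt{K+1}}+\frac{\lambda\hat v(q)}{\sqrt{K+1}},\qquad \hat v(q)=1+\frac1{\tau^2}\mathbb E_p\Big[(w^*)^2\frac pq\Big],$$

where $D=\|(\theta_0,\alpha_0)-(\theta^*,\alpha^*)\|$. By Cauchy–Schwarz, this is at least of order $D\,\mathbb E[w^*]/(\tau\sqrt K)$ for all $q$ and $\lambda$.

Suppose $\theta_0$ and $\theta^*$ lie in that ball, $\eta=0$, and $\delta$ is fixed. With tuned parameters, Theorem 1 gives excess risk

- $O\big(D\,\mathbb E[w^*]/(\tau\sqrt K)\big)$ with one fixed proposal;
- $O\big(D\,\mathrm{CVaR}_\beta(w^*)/\sqrt K\big)$ with the moving guide and $\Lambda\ge\log(1/\tau)/\sigma$.

We always have $\mathrm{CVaR}_\beta(w^*)\le\mathbb E[w^*]/\tau$. For a fixed bounded envelope, the gain is of order $1/\tau$.

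**Remark 2 (Regular tails and a frozen reference).** Consider the standard class with $\eta=0$. Suppose that $p(\ell(\theta^*;X)>\alpha^*-z)\le A\tau e^{z/b}$ for all $z\ge0$. Then the strength $\Lambda=2/b$ gives excess risk at most $(2A+9)\sigma$, so the strength need not grow with $K$. If the pretrained model is the only reference model and just the threshold moves, the same bound holds with an extra factor $e^{4B/b}$.

For the worst case, define $T(y)=\Lambda^{-1}\log(1+\Lambda y)$. At $\Lambda=0$, set $T(y)=y$ and $1/\Lambda=\infty$.

**Corollary 1.** *In the standard class, take $I=[0,2B]$, $y=\sigma/\sqrt\tau$, $\lambda=\max\{\sigma,\min\{y,1/\Lambda\}\}$ and $\mu=10B\eta+\sigma^2/\lambda$. With probability at least $1-\delta$, the excess risk of Algorithm 1 is at most*

$$2T(y)+7\min\{y,1/\Lambda\}+10\sigma+2T(10B\eta/\tau)+40B\eta.\tag{3}$$

The next theorem applies to all learners. Put $\chi(\Delta)=\max\{1,e^{-\Lambda\Delta}/\tau\}$.

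**Theorem 2 (Lower bound).** *Let $\tau\le1/4$ and $\varepsilon>0$. Suppose that either*

*(a) $\varepsilon\le B/20$ and $K\le B^2\chi(\varepsilon)/(4000\varepsilon^2)$, or*

*(b) $\varepsilon<\Delta\min\{1,\eta\chi(\Delta)/2\}$ for some $\Delta\in(0,B/4]$.*

*Then, in sufficiently high dimension, there is a loss in the standard class, affine in $\theta$, with the following property. Every learner has excess risk above $\varepsilon$ with probability greater than $1/2$, for some $p$ and some sampler with error $\eta$. This holds even if the learner is told the normalizer of each request.*

**Corollary 2 (Minimax rates).** *Let $\tau\le1/4$. Up to universal constants,*

$$\mathcal E\asymp\min\Big\{B,\ \frac B{\sqrt K}+T\Big(\frac B{\sqrt{\tau K}}\Big)\Big\}\qquad\text{if }\eta=0,\tag{4}$$

$$\mathcal E\asymp\min\Big\{B,\ \frac B{\sqrt K}+B\eta+\frac{\log(1/\tau)}\Lambda\Big\}\qquad\text{if }\eta\ge\sqrt\tau.\tag{5}$$

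*Moreover, let $\eta=0$ and $\Xi=\Lambda^2B^2/(\tau K)$. Along any sequence with $\Xi\to\infty$ and $B/\sqrt K\ll\Lambda^{-1}\log\Xi\ll B$, we have $\mathcal E=(1+o(1))\Lambda^{-1}\log\Xi$.*

Equation (4) has three regimes. For $\Lambda\lesssim\sqrt{\tau K}/B$, guidance does not improve the worst-case rate. For $\Lambda\gtrsim\sqrt K\log(1/\tau)/B$, the rate is $B/\sqrt K$, as for the mean loss. In between, the error depends only logarithmically on the number of samples and almost inversely on the strength.

Equation (5) shows that guidance also gives robustness. With sampling error $\eta\ge\sqrt\tau$, the unguided minimax error is of order $B$ for every $K$. Strong guidance lowers this floor to order $B\eta$.

## 5 Application to Gaussian Latent Generators

Flows and deterministic diffusion samplers map Gaussian noise to data. Composing this map with the loss lets us take $p=\mathcal N(0,I_n)$. We call the composed loss *$M$-semiconcave*, for $M\ge0$, if $x\mapsto\ell(\theta;x)-M\|x\|^2/2$ is concave for every $\theta$. An $M$-Lipschitz gradient in $x$ is sufficient.

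In this section there is no guided sampler, and the loss is a black box. A query at $(\theta,x)$ returns $\ell(\theta;x)$ and $\nabla_\theta\ell(\theta;x)$.

**Theorem 3 (Sharp threshold).** *Consider $M$-semiconcave losses in the standard class with $p=\mathcal N(0,I_n)$. Let $\tau\le1/4$, $\zeta\in(0,1)$ and $0<\varepsilon\le B/4$.*

*(a) If $\varepsilon\ge(1+\zeta)M\log(1/\tau)$, then excess risk at most $\varepsilon$ is attainable with probability $1-\delta$ using a number of queries polynomial in $n$, $B/\varepsilon$, $\log(1/\tau)$, $1/\zeta$ and $\log(2/\delta)$.*

*(b) Suppose $\varepsilon\le(1-\zeta)M\log(1/\tau)$, $n=\lceil\log(1/\tau)\rceil$, and $\tau$ is below a constant depending only on $\zeta$. Then every algorithm making at most $\frac15\tau^{-\zeta^2/800}$ queries has excess risk above $\varepsilon$ with probability greater than $1/2$ on some instance. This remains true if queries also return derivatives in $x$.*

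For (a), our guided distribution is a mixture of two log-concave laws whenever $\Lambda M\le1$. Theorem 1 needs only a sampling accuracy that is independent of $\tau$. Part (b) shows that no other use of the generator improves the threshold. Appendix B has both proofs.

## 6 Discussion, Limitations, and Future Directions

Loss guidance can remove the tail level from the convergence rate, and Corollary 2 determines the strength this requires. Several restrictions remain.

- The worst-case gains use a reference model that follows the iterate, whereas Kim et al. generate all data in advance. Remark 2 freezes the reference at constant cost only when $B\lesssim b$.
- All results need convexity in $\theta$, and Theorem 2 needs high dimension.
- Our upper and lower bounds hold for $0<\eta<\sqrt\tau$, but they do not match throughout that range.
- The polynomial in Theorem 3 is not optimized. We do not prove that training-free diffusion guidance attains any given $\eta$, and we report no experiments.

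## A Technical Results

### A.1 Proof of Theorem 1

We prove the version with general $c\ge1$. Let $(\theta^\circ,\alpha^\circ)$ attain the minimum in (2), which exists by continuity and compactness. Let $U$ be the right side of (2), and put $t=2\lambda+\mu$.

**Reduction.** By the dual formula for CVaR,

$$|C(\theta)-C(\theta')|\le\sup_r\mathbb E_p[rB(1+h)]\le Bs/\tau.$$

There is nothing to prove if $U\ge\max_\Theta C$. This includes the case $t>B$, because $U\ge C(\theta^\circ)+3ts/\tau$. We may therefore assume

$$t\le B,\qquad \tau|C(\theta)-U|\le Bs\quad\text{for all }\theta\in\Theta.\tag{6}$$

In particular, $\alpha^\circ+t\in J$.

**Convex surrogate.** Let $\nu=\min\{\mu,1/\Lambda\}$ and $\psi(u)=u^++\nu e_\Lambda(u)$. The right derivative of $\psi$ is $a$, which is nondecreasing, so $\psi$ is convex. Also $0\le a\le e_\Lambda\le1$, and

$$\psi(u)\le u^++\mu e_\Lambda(u)\le\psi(u)+\mu a(u).\tag{7}$$

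The second inequality holds because either $\nu=\mu$ or $a=e_\Lambda$.

**Pathwise bound.** Given the past, define the following functions of $x$:

$$u=\ell(\theta_k;x)-\alpha_k,\qquad u^\circ=\ell(\theta^\circ;x)-\alpha^\circ,\qquad m_k=\frac{s+h+a(u)}{W_k}\in(0,1],$$

$$A_k=\frac{a(u)\langle\nabla\ell(\theta_k;x),\theta_k-\theta^\circ\rangle+(\tau-a(u))(\alpha_k-\alpha^\circ-t)}{W_k}.$$

Both $a(u)\|\nabla\ell\|/(GW_k)$ and $|\tau-a(u)|/W_k$ are at most $m_k$. Let

$$D_k=G^2\|\theta_k-\theta^\circ\|^2+(\alpha_k-\alpha^\circ-t)^2.$$

Since $J$ has length at most $3B$, we have $D_0\le10B^2$. Projections are nonexpansive and $m_k^2\le m_k$, so $D_{k+1}\le D_k-2\lambda A_k(X_k)+2\lambda^2m_k(X_k)$. Summing gives

$$\sum_k(A_k-\lambda m_k)(X_k)\le5B^2/\lambda.\tag{8}$$

**Cancellation of the normalizer.** Define

$$Y_k=\frac{\tau(C(\theta_k)-U)}{W_k}-A_k+\lambda m_k.$$

By (6), the first two terms together have absolute value at most $4Bm_k$. Since $2\lambda\le B$,

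$$|Y_k|\le5Bm_k,\qquad |Y_k+\lambda m_k|\le5B.\tag{9}$$

Convexity of $\ell$, then convexity of $\psi$ together with (7), give

$$\begin{aligned}W_kA_k&\ge a(u)(u-u^\circ+t)+\tau(\alpha_k-\alpha^\circ-t)\\&\ge u^++\mu e_\Lambda(u)-(u^\circ)^+-\mu e_\Lambda(u^\circ)+2\lambda a(u)+\tau(\alpha_k-\alpha^\circ-t).\end{aligned}$$

Write $S_k=S(\theta_k,\alpha_k)$. Integrate under $p$, and use $C(\theta_k)\le F_\beta(\theta_k,\alpha_k)$ and $\mathbb E_p(s+h)\le2s$. This yields

$$\begin{aligned}\mathbb E_p[W_k(Y_k+\lambda m_k)]&\le\tau F_\beta(\theta^\circ,\alpha^\circ)+\mu S(\theta^\circ,\alpha^\circ)-\tau U-\mu S_k+\tau t+4\lambda s\\&\le-s(6\lambda+3\mu)-\mu S_k+s(2\lambda+\mu)+4\lambda s\\&=-\mu(2s+S_k).\end{aligned}$$

The normalizer satisfies $\mathbb E_pW_k\le c(2s+S_k)$. Hence $\mathbb E_{q_k}[Y_k+\lambda m_k]\le-\mu/c$.

Let $\mathbb E_k$ denote expectation over the actual sample $X_k$, given the past. By (9), replacing $q_k$ by the actual law changes the last expectation by at most $10B\eta$. Therefore

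$$\mathbb E_k[Y_k+\lambda m_k]\le-\sigma^2/\lambda.\tag{10}$$

**Concentration.** Put $\xi=\lambda/(25B^2)$. By (9), $|\xi Y_k|\le1$ and $\xi^2Y_k^2\le\xi\lambda m_k$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and then (10),

$$\mathbb E_ke^{\xi Y_k}\le1+\xi\,\mathbb E_k[Y_k+\lambda m_k]\le e^{-\log(2/\delta)/K}.$$

Thus $\mathbb E\exp(\xi\sum_kY_k(X_k))\le\delta/2$. By Markov's inequality, $\sum_kY_k(X_k)\le-5B^2/\lambda$ except with probability at most $e^{1/5}\delta/2\le\delta$. Adding (8) gives

$$\sum_k\frac{C(\theta_k)-U}{W_k(X_k)}\le0.$$

Convexity of $C$ now yields $C(\hat\theta)\le U$. ∎

### A.2 Proofs of Remarks 1 and 2 and Corollary 1

For every $\Delta\ge0$,

$$F_\beta(\theta^*,\alpha^*+\Delta)\le C(\theta^*)+\Delta,\qquad S(\theta^*,\alpha^*+\Delta)\le\tau+e^{-\Lambda\Delta}.\tag{11}$$

The second bound follows by splitting on the event $\ell(\theta^*;X)>\alpha^*$.

**Remark 1.** Take $\Theta=\{\|\theta\|\le\kappa,\ \|\theta-\theta_0\|\le D\}$, $R=2D$, $I=[\alpha_0-D,\alpha_0+D+B]$ and $\lambda=\mu=\sigma$. Both choices below have $G\ge1$, so $I$ has length at most $2B$.

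For the first claim, take $\Lambda=0$, $G=\mathbb E w^*$, $h=w^*/G$ and $H=1$. Then (1) does not depend on $k$, and (2) bounds the excess risk by $19\sigma/\tau$.

For the second, take $G=\mathrm{CVaR}_\beta(w^*)$ and $h=(w^*/G-1)^+$. If $v\in[0,G]$ is a $\beta$-quantile of $w^*$, then $\mathbb E(w^*-G)^+\le\mathbb E(w^*-v)^+=\tau(G-v)$. So $H=\tau$ is valid. If $\sigma\le B$, then (2) and (11) with $\Delta=\sigma$ bound the excess risk by $21\sigma$. Otherwise it is at most $Bs/\tau=2B\le2\sigma$. ∎

**Remark 2.** With $\Lambda=2/b$,

$$S(\theta^*,\alpha^*)=\int_0^\infty\Lambda e^{-\Lambda z}\,p(\ell(\theta^*;X)>\alpha^*-z)\,dz\le2A\tau.$$

Theorem 1 with $I=[0,2B]$, $\lambda=\sigma$ and $\mu=c\sigma$ bounds the excess risk by $(2A+9)c\sigma$. For a frozen reference, use $W_k(x)=e^{\Lambda B}(\tau+e_\Lambda(\ell(\theta_0;x)-\alpha_k))$. Since $|\ell(\theta_0;x)-\ell(\theta_k;x)|\le B$, this is admissible with $c=e^{2\Lambda B}$. ∎

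**Corollary 1.** In the standard class, $\alpha^*\in[0,B]$. For any admissible $\lambda$ and $\mu$, (2) and (11) give

$$C(\hat\theta)-C(\theta^*)\le\Delta+\frac\mu\tau e^{-\Lambda\Delta}+6\lambda+4\mu\tag{12}$$

for $0\le\Delta\le B$. For $\Delta>B$ the inequality is trivial.

Put $z=\mu/\tau$ and $\Delta=T(z)$. The first two terms become $f(z)=T(z)+z/(1+\Lambda z)$. The function $f$ is increasing and subadditive, and $f\le2T$.

Write $z=z_1+10B\eta/\tau$, where $z_1=y^2/\lambda\le\max\{y,\Lambda y^2\}$. Then $T(z_1)\le2T(y)$ and $z_1/(1+\Lambda z_1)\le\min\{y,1/\Lambda\}$. Finally,

$$6\lambda+4\mu\le6\min\{y,1/\Lambda\}+10\sigma+40B\eta.$$

Adding these bounds proves (3). ∎

### A.3 Proof of Theorem 2

Let $\Theta$ be the centered ball of radius $R/2$ in $\mathbb R^d$. The sample space is the unit ball together with an extra point $\flat$. For $\Delta\in(0,B/4]$, set

$$\ell(\theta;\flat)=\frac B2,\qquad \ell(\theta;v)=\frac B2+\Delta-\frac G2\langle v,\theta\rangle.$$

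This loss is in the standard class.

Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere. The distributions below put fixed masses on $\flat$, $0$ and the $v_i$. It suffices to bound the failure probability on average over the $v_i$, conditionally on the learner's internal randomness.

**Unseen atoms stay hidden.** Let $\theta_0,\dots,\theta_{K-1}$ be the reference models and $\theta_K$ the output. Call $v_i$ *unseen at time $k$* if it was not returned before $\theta_k$ was chosen. Fix $\omega>0$. Call time $k$ *good* if $\frac G2|\langle v_i,\theta_k\rangle|\le\omega$ for every unseen $v_i$. We claim that

$$\Pr(\text{some time is not good})\le\frac{B^2N(K+1)}{16\omega^2(d-K)}.\tag{13}$$

Build orthonormal vectors $o_0,\dots,o_K$ successively, with $\theta_k\in\operatorname{span}(o_0,\dots,o_k)$. Once $\theta_k$ is chosen, add all the numbers $\langle v_i,o_k\rangle$ to the history, followed by the index and value of the returned atom. For both samplers used below, the revealed inner products determine the normalizer and the law of the returned index.

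By induction, given the history at the choice of $\theta_k$, the components of the unseen vectors orthogonal to $o_0,\dots,o_{k-1}$ are independent and rotation invariant in that subspace. Hence

$$\mathbb E\big[\langle v_i,o_k\rangle^2\mathbf 1\{v_i\text{ unseen at time }k\}\big]\le\frac1{d-K}.$$

An atom unseen at time $k$ was unseen at all earlier times, and $\langle v_i,\theta_k\rangle^2\le\frac{R^2}4\sum_{j\le k}\langle v_i,o_j\rangle^2$. Markov's inequality applied to the sum over all $i$ and $j$ proves (13).

**Case (a).** Put $\Delta=\varepsilon+2\omega$, with $\omega$ small enough that $\Delta\le B/10$. Let

$$N=\Big\lfloor\frac{B^2}{96\Delta^2}\Big\rfloor\ge\frac{B^2}{192\Delta^2},\qquad p=(1-2\tau)\delta_\flat+\frac{2\tau}N\sum_i\delta_{v_i}.$$

The sampler is exact.

With probability at least $1-2N^4/d$, all $i\ne j$ satisfy $|\langle v_i,v_j\rangle|\le1/(2N)$. On this event the point $\theta=(4\Delta/G)\sum_iv_i$ has $\|\theta\|^2\le24N\Delta^2/G^2\le R^2/4$. Its loss is at most $B/2$ on every atom, so $C(\theta^*)\le B/2$.

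At a good time, the loss of each unseen atom is within $\Delta+\omega$ of the loss of $\flat$. By the strength bound, the probability of returning an unseen atom is at most

$$\min\Big\{1,\frac{2\tau e^{\Lambda(\Delta+\omega)}}{1-2\tau}\Big\}\le\frac{4e^{\Lambda\omega}}{\chi(\Delta)}.$$

By Markov's inequality, the probability that more than $N/2$ atoms are discovered at good times is at most

$$\frac{8Ke^{\Lambda\omega}}{N\chi(\Delta)}\le\frac{1536K\Delta^2e^{\Lambda\omega}}{B^2\chi(\Delta)}.$$

By (a), this is below $0.4$ for small $\omega$. Fix such an $\omega$ and take $d$ large. Then, with probability greater than $1/2$, all times are good, $C(\theta^*)\le B/2$, and unseen atoms retain mass at least $\tau$. On that event, $C(\theta_K)\ge B/2+\Delta-\omega>C(\theta^*)+\varepsilon$.

**Case (b).** Put $\rho=\min\{1,\eta\chi(\Delta)/2\}$, $N=1$ and

$$p=(1-\tau)\delta_\flat+(1-\rho)\tau\delta_0+\rho\tau\delta_{v_1}.$$

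The point $(2\Delta/G)v_1$ shows that $C(\theta^*)\le B/2+(1-\rho)\Delta$. Choose $\omega>0$ with $\omega<\rho\Delta-\varepsilon$ and $e^{\Lambda\omega}\le2$.

Whenever the requested law gives $v_1$ mass at most $\eta$, the sampler moves that mass to $\flat$. Otherwise it is exact. At a good time, the normalizer is at least

$$\varphi(\ell(\theta_k;v_1))\,e^{-\Lambda\omega}\max\{\tau,e^{-\Lambda\Delta}\}.$$

The first bound in the maximum counts the atoms $0$ and $v_1$, and the second counts all three atoms. So $v_1$ has requested mass at most $2\rho/\chi(\Delta)\le\eta$ and is not returned.

For large $d$, all times are good with probability greater than $1/2$. The atoms $0$ and $v_1$ then give $C(\theta_K)\ge B/2+\Delta-\omega>C(\theta^*)+\varepsilon$. ∎

### A.4 Proof of Corollary 2

**Upper bounds.** The excess risk never exceeds $B$. Apply (3) with $\delta=1/2$, so that $\sigma\le6B/\sqrt K$. Concavity gives $T(ry)\le rT(y)$ for $r\ge1$, and $\min\{y,1/\Lambda\}\le T(y)/\log2$. This proves the upper bound in (4). For (5), use also $T(z/\tau)\le z+\Lambda^{-1}\log(1/\tau)$.

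**Lower bounds.** Since $\chi\ge1$, Theorem 2(a) gives $\mathcal E\ge B/\sqrt{4000K}$. Put $y_0=B/\sqrt{4000\tau K}$. Condition (a) also holds whenever $\varepsilon\le B/20$ and

$$\varepsilon^2e^{\Lambda\varepsilon}\le y_0^2.\tag{14}$$

Because $xe^{x/2}\le e^x-1$ for $x\ge0$, every $\varepsilon\le T(y_0)$ satisfies (14). Together with the scaling property of $T$, this proves (4).

Theorem 2(b) with $\Delta=B/4$ gives $\mathcal E\ge B\eta/8$. If $\eta\ge\sqrt\tau$, take $\Delta=\min\{B/4,\log(1/\tau)/(2\Lambda)\}$. Then $\eta\chi(\Delta)\ge1$, so $\mathcal E\ge\Delta/2$. This proves (5).

**Leading constant.** Under the stated limits, (3) is at most $\Lambda^{-1}(\log\Xi+O(1))+O(B/\sqrt K)$. For each fixed $\zeta\in(0,1)$, the value $\varepsilon=(1-\zeta)\Lambda^{-1}\log\Xi$ is eventually at most $B/20$. It eventually satisfies (14), because $\Xi^{1-\zeta}\log^2\Xi\le\Xi/4000$ for large $\Xi$. ∎

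## B Implementation of Guided Sampling and Proof of Theorem 3

Write $L=\log(1/\tau)$.

### B.1 Upper Bound

We use the following result of Dyer et al. (1991) and Lovász and Simonovits (1993). Suppose a convex body in $\mathbb R^m$ is given by a membership oracle and lies between known concentric balls with radius ratio $r$. Then $\operatorname{poly}(m,r,1/\eta')$ queries suffice to sample within total variation distance $\eta'$ of its uniform law. The same order of queries suffices to estimate its volume within a factor $1\pm\eta'$, with probability at least $1-\eta'$.

**Parameters.** Take $I=[0,2B]$ and

$$\Lambda=\frac{(1+\zeta)L}\varepsilon,\qquad \lambda=\mu=\frac{\zeta\varepsilon}{22},\qquad \eta=\frac\mu{20B},\qquad K=\Big\lceil\frac{50B^2\log(2/\delta)}{\mu^2}\Big\rceil.$$

Then $\Lambda M\le1$, and the condition of Theorem 1 holds. With $\Delta=L/\Lambda$, (12) bounds the excess risk by $\varepsilon/(1+\zeta)+\zeta\varepsilon/2\le\varepsilon$. It remains to implement one request with error $\eta$.

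**Mixture form.** For $\theta\in\Theta$ and $\alpha\in J=[0,3B]$, let

$$V(x)=\max\big\{\tfrac12\|x\|^2,\ \tfrac12\|x\|^2-\Lambda(\ell(\theta;x)-\alpha)\big\}.$$

This function is convex because $\Lambda M\le1$. It satisfies $\frac12\|x\|^2\le V\le\frac12\|x\|^2+b$, where $b=3\Lambda B$. Let $q^V\propto e^{-V}$. The requested law is

$$\frac{\tau p+Sq^V}{\tau+S},\qquad S=(2\pi)^{-n/2}\int e^{-V}.$$

Since $q^V\le e^bp$, we have $q^V(\|x\|^2>z)\le e^b2^{n/2}e^{-z/4}$. Hence $\mathbb E_{q^V}V^2=O((n+b)^2)$.

**Reduction to a convex body.** We use a standard lifting (cf. Artstein-Avidan et al., 2004). For an integer $N\ge2b+1$, define

$$\mathcal K=\{(x,w)\in\mathbb R^n\times\mathbb R^N:\ \|w\|+V(x)/N\le1\}.$$

This convex body lies between the centered balls of radii $1/2$ and $\sqrt{2N+1}$. A membership test costs one loss query. The slice at $x$ has volume $((1-V(x)/N)^+)^N$ times the volume of the unit $N$-ball. Moreover,

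$$0\le e^{-V}-\big((1-V/N)^+\big)^N\le V^2e^{-V}/N.$$

For $V\le N$, the upper bound follows from $e^V(1-V/N)^N\ge(1-V^2/N^2)^N\ge1-V^2/N$. For $V>N$ it is immediate.

Choose $N=O((n+b)^2/\eta)$ so that $\mathbb E_{q^V}V^2/N\le\eta/10$, and apply the cited result with $\eta'=\eta/10$. The $x$-coordinate of the sample is within distance $\eta/5$ of $q^V$. The volume estimate gives $\hat S$ with $|\hat S/S-1|\le\eta/5$, except with probability $\eta/10$. Such an error changes the weight $S/(\tau+S)$ by at most $\eta/10$.

Sampling the mixture with the estimated weight, using fresh randomness, therefore has total error at most $\eta$. Both $K$ and the cost of each request are polynomial in the stated parameters. ∎

### B.2 Lower Bound

**Construction.** Put $\varrho=\zeta/20$ and $d=\lceil16/\zeta\rceil$. Let $\Theta$ be the probability simplex in $\mathbb R^d$ scaled by $R/\sqrt2$, and write $\tilde\theta=\sqrt2\,\theta/R$. Independently draw a uniform unit vector $v\in\mathbb R^n$ and a uniform index $j\in\{1,\dots,d\}$. Define

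$$y(x)=\langle v,x\rangle-\varrho\|x\|-1,\qquad f(x)=\min\Big\{\frac B2,\ \frac{M\,(y(x)^+)^2}{2(1+\varrho)^2}\Big\},\qquad \ell(\theta;x)=(1-\tilde\theta_j)f(x).$$

This loss is affine and $G$-Lipschitz in $\theta$, with values in $[0,B]$.

The function $y$ is an infimum of affine functions with slopes of norm at most $1+\varrho$. So $f$ is an infimum of functions with $M$-Lipschitz gradients, and is therefore $M$-semiconcave. Multiplying by $1-\tilde\theta_j\in[0,1]$ preserves this property.

The optimal risk is zero, and $C(\theta)=(1-\tilde\theta_j)\,\mathrm{CVaR}_\beta(f)$.

**The tail is large.** Write $X=zv+X_\perp$. The event $z\ge(1-\varrho)\sqrt{2L}$ has probability $\tau^{(1-\varrho)^2+o(1)}$, which is at least $2\tau$ for small $\tau$. Independently, $\|X_\perp\|^2\le2L$ with probability at least $1/2$, since its mean is $n-1\le L$. On both events, for small $\tau$,

$$y(X)\ge\big((1-\varrho)^2-\varrho\big)\sqrt{2L}-1\ge(1-4\varrho)\sqrt{2L}.$$

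Since $(1-4\varrho)^2/(1+\varrho)^2\ge1-10\varrho$, we obtain

$$\mathrm{CVaR}_\beta(f)\ge\min\{B/2,\ (1-\zeta/2)ML\}.$$

Consequently, every $\theta$ with $\tilde\theta_j\le\zeta/4$ has excess risk greater than $\varepsilon$.

**The tail is hard to find.** Run the algorithm against the zero loss. Its queries and output are then independent of $(v,j)$. For any fixed $x$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr\big(\langle v,x\rangle>\varrho\|x\|\big)\le e^{-n\varrho^2/2}\le\tau^{\zeta^2/800}.$$

Outside this event $y(x)<0$, so the true loss vanishes near $x$ for all $\theta$. By a union bound, the true run agrees with the zero run with probability at least $4/5$.

The output of the zero run has at most $4/\zeta$ coordinates with $\tilde\theta_i>\zeta/4$. The index $j$ is among them with probability at most $1/4$. The algorithm therefore fails with probability at least $1-\frac15-\frac14>\frac12$ on average over $(v,j)$, and hence on some instance. ∎
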